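# ON THE CONTIGUITY OF LEAST SQUARES PARTITIONS

Claude

*Autonomous unpublished manuscript*

When finitely many real numbers with positive weights are divided into a given number of groups so as to minimize the sum of squares within groups, why can no number lie strictly between two members of another group? Fisher's theorem that it cannot is proved here by moving one element across the midpoint of two group means. The proof needs no formula for the new means and no separate treatment of equal means or of groups with a single member.

## 1. INTRODUCTION

Exact methods for grouping numbers on a line begin by sorting them and then look only at ways of cutting the sorted list. The justification is a theorem of Fisher [3]. This note gives a short proof of it.

There are $K$ elements, element $i$ having a weight $w_i>0$ and a real value $a_i$. They are to be divided, without side conditions, into $G$ nonempty groups, where $1\le G<K$. Writing $\bar a_i$ for the weighted mean of the group that contains $i$, put

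$$D=\sum_{i=1}^K w_i(a_i-\bar a_i)^2. \tag{1}$$

A partition that minimizes $D$ is a *least squares partition*. A partition is *contiguous* if, whenever $a_i<a_j<a_k$, a group that contains $i$ and $k$ also contains $j$. Fisher's theorem states that *every least squares partition is contiguous*.

Fisher selects an element by a three-way alternative, transfers it to another group, solves for the new means, and calculates the exact change in $D$. Telgarsky and Vattani [9] obtain stronger separation properties, in any dimension, from the exact effect of such transfers. A shorter route is the nearest-mean argument of Steinhaus [8] and Lloyd [6]: sending each element to a nearest mean and then recomputing the means cannot increase $D$. This shows quickly that *some* least squares partition is contiguous, and it is used for that purpose by Nielsen and Nock [7] and by Chi and Lian [2]. To reach *every* least squares partition one must also deal with coincident means, which is usually done by a further argument that splits a group; compare Graf and Luschgy [4, Section 4] and Bodmann and George [1]. The nearest-mean argument, so completed, is the simplest earlier proof known to the writer.

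The proof below borrows the single transfer from Fisher, and the comparison through the old means from Steinhaus and Lloyd. The observation that recomputing the means can turn a tie into a strict gain is also known; see, for example, Li, Metel and Takeda [5]. What is offered here is an arrangement of these ideas in which one inequality does all the work, so that the splitting argument and its case distinction disappear. This is a simplification within the classical method, and no claim is made that so brief an argument has never been noticed before.

## 2. THE UNRESTRICTED PROBLEM

The difficulty can be seen with three elements of unit weight and values $-1,0,1$, grouped as $\{-1,1\}$ and $\{0\}$. Both means are zero, so each element already belongs to a nearest mean, and yet the partition is not contiguous. Now move the value $1$ into the second group. Measured from the old means, the sum of squares is still $2$. But the first group has lost an element lying above its mean, so that mean must fall, and recomputing the means must give a strict gain. In fact $D$ becomes $1/2$.

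The same move succeeds in general, provided that the two means are first put in order and the element is taken from beyond their midpoint.

> *Midpoint Theorem:* Let $A$ and $B$ be two different groups of a least squares partition, with means $\alpha\le\beta$, and let $m=(\alpha+\beta)/2$. Then
> $$a_i\le m\le a_j\qquad\text{for all } i\in A,\ j\in B. \tag{2}$$

Fisher's theorem follows at once. By (2), of any two groups one lies entirely at or below the other, so a member of one cannot lie strictly between two members of the other.

The Midpoint Theorem is proved in the Appendix, independently of the remaining sections. The single supposition $a_i>m$ supplies all three things that a transfer requires: the old group does not become empty, the element is no farther from the other mean than from its own, and the old group's mean moves. None of these depends on whether $\alpha$ and $\beta$ differ.

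## 3. THE PROBLEM OF TIES

The theorem just stated, like the proof in Fisher's Appendix, concerns strict inequalities among the values. For computation one numbers the elements so that $a_1\le\cdots\le a_K$, breaking ties arbitrarily, and wants groups that are *runs* of consecutive indices. There are two cases.

If there are at least $G$ distinct values, a least squares partition never separates equal values.¹ By (2), every least squares partition then consists of runs.

If there are fewer than $G$ distinct values, collect equal values into runs and cut these further until there are $G$. This gives $D=0$, so some least squares partition consists of runs. One cannot say "every" here: for three equal values and $G=2$, the partition of the indices into $\{1,3\}$ and $\{2\}$ is also optimal.

> ¹ Proof: Suppose a value $v$ occurs in both $A$ and $B$, where $\alpha\le\beta$. By (2), $v=m$. The transfer in the Appendix uses only $a_i\ge m$ and $a_i>\alpha$, so it would lower $D$ unless $v=\alpha$. Hence $\alpha=m=\beta$, and merging $A$ with $B$ leaves $D$ unchanged. There are now $G-1$ groups and at least $G$ distinct values, so some group contains two distinct values. Make a new group of one of its members whose value differs from the group mean. That member's term in $D$ drops to zero, and by (4) below the total for the others does not rise. This gives $G$ groups and a smaller $D$, a contradiction.

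## 4. METHOD OF SOLUTION

Fisher's method of suboptimization can now be justified in a few lines. Let $V(s,n)$ be the weighted sum of squares of the sorted elements $s,\dots,n$ about their mean. Let $M(n,g)$ be the least total sum of squares over divisions of the first $n$ elements into $g$ runs. Then $M(n,1)=V(1,n)$, and for $2\le g\le n$,

$$M(n,g)=\min_{g-1\le t<n}\{M(t,g-1)+V(t+1,n)\}. \tag{3}$$

Indeed, once the last run is fixed, the total is the contribution of that run plus that of the first $t$ elements, and the latter can be minimized by itself. By Section 3, $M(K,G)$ is the minimum of $D$ over all partitions into $G$ groups.

## 5. GENERALIZATION

The proof makes only one transfer. Consequently (2) holds for any partition whose $D$ cannot be lowered by moving one element while keeping all groups nonempty.

Since no new mean is ever calculated, the square may also be replaced by any even, differentiable, strictly convex function $\rho$, such as $|x|^p$ with $p>1$. The mean of a group is then replaced by its *center*, the unique $c$ that minimizes $\sum w_h\,\rho(a_h-c)$ over the group.

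To check this, let $A$ and $B$ have centers $\alpha\le\beta$, and suppose that $i\in A$ has $a_i>m$. The terms $w_h\,\rho'(a_h-\alpha)$ sum to zero over $A$, and the term for $i$ is positive. Hence $A$ without $i$ is nonempty and $\alpha$ is not its center. Also $\rho(a_i-\beta)\le\rho(a_i-\alpha)$, because $\rho(x)$ increases with $|x|$. The argument of the Appendix therefore gives (2), and with it contiguity, for every optimal partition under this criterion.

## APPENDIX: PROOF THAT THE MIDPOINT SEPARATES TWO GROUPS

The only tool is the familiar fact that a sum of squares is least about the mean, and about no other point. For a nonempty set of elements with mean $\mu$, the weighted deviations from $\mu$ sum to zero, and so for every $c$

$$\sum w_h(a_h-c)^2=\sum w_h(a_h-\mu)^2+(\mu-c)^2\sum w_h. \tag{4}$$

Suppose that some $i\in A$ has $a_i>m$. Then $a_i>\alpha$, so $A$ has other members, and their mean is less than $\alpha$. Move $i$ to $B$, obtaining another partition into $G$ nonempty groups.

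Let $S$ be the sum of squares of the new partition with each group measured from its *old* mean. Only the term for $i$ has changed, and $a_i$ is at least as near to $\beta$ as to $\alpha$, so $S\le D$. Let $D'$ be the sum measured from the *new* means. The mean of $A$ has moved, so (4) gives $D'<S$. Thus

$$D'<S\le D,$$

contradicting the minimality of $D$.

Hence $a_i\le m$ throughout $A$. Changing the signs of all the values interchanges the roles of $A$ and $B$, and gives $a_j\ge m$ throughout $B$. ∎
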